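# An asymptotically optimal rigorous lower confidence bound for the expectation of a positive random variable with a power tail

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider lower confidence bounds for an expectation which hold, at a fixed level above one half, for IID samples of any size from any positive distribution. We measure a bound by its expected shortfall. For regularly varying tails of index $\gamma\in(1,2)$ we find the least possible shortfall up to a factor $1+o(1)$, with the constant given as a limit of finite-dimensional Poisson problems. We construct a single randomized bound which is asymptotically optimal at every distribution with finite positive variance, and at every distribution with tail $Cx^{-\gamma}(1+O((\log x)^{-\rho}))$, $\rho>0$. Gaffke's bound, which is optimal when the variance is finite, misses the optimum by a constant factor at every regularly varying tail of index in $(1,2)$. At such tails, every monotone bound with the optimal rate is strictly conservative in the limit. No bound is optimal at all distributions with finite expectation.

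## 1. Introduction

A sample from an arbitrary distribution supports no useful confidence statement about the expectation [2]. Positivity is enough to make a lower confidence bound (LCB) possible. Gat [1], like Anderson [3] before him, derived such bounds from confidence regions for the cdf. He stressed that they are monotone in the observations and remain consistent when the variance is infinite. He asked whether some of his bounds are better than others across all distributions, and whether a bound can be matched to the distribution at hand.

For light tails these questions have been answered. Romano and Wolf [6] showed that, for bounded data, finite sample validity is compatible with normal-theory accuracy. Gaffke [4] proposed a monotone bound whose validity was recently proved by Vlassis and Thomas [5]. Ming et al. [7] showed that it can be improved in finite samples, but that for bounded data it is efficient to first order. Zhu and Duchi [8] study the validity and asymptotic optimality of tests for unbounded positive data.

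Here we treat infinite variance, where the accuracy of a bound is decided by a few extreme observations and the limiting problem is Poisson. We know of no earlier determination of the optimal constant in this case. Poisson lower bounds appear in the work of van Parys and Zwart [9] on the different problem of worst-case estimation over moment classes.

Our benchmark at a distribution is the best of all rigorous LCBs, including those designed with that distribution in mind. For regularly varying tails of index in $(1,2)$ we determine this benchmark asymptotically (Theorem 2). We show that one LCB attains it at all power tails of such an index and at all finite positive variances (Theorem 3). At these power tails the new LCB improves to first order on Gaffke's bound, and hence on all the bounds of [1] (Theorem 6). Some restriction on the distribution is unavoidable (Theorem 4), and monotonicity has a cost which it does not have under finite variance (Theorem 5). The construction is asymptotic and is not meant for small samples.

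## 2. Setup and the case of finite variance

Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$. Let $X,X_1,X_2,\ldots$ be IID with distribution $F$ on $[0,\infty)$ and expectation $\mu=\mu(F)$. An LCB is a nonnegative, possibly randomized, statistic $B$ of $X_1,\ldots,X_n$. Its *error* is $\sup_F\mathbf P_F(B>\mu(F))$. It is *rigorous* if its error is at most $\alpha$. Define
$$S(B,F)=\mathbf E_F(\mu-B)_+,\qquad S_n(F)=\inf\{S(B,F):B\text{ rigorous}\}.$$
The positive part is needed because a rigorous LCB may be arbitrarily large with probability $\alpha$. Minimizing such a criterion at one distribution, subject to validity at all of them, goes back to Pratt [10]. A sequence $B_n$ of rigorous LCBs is *optimal at $F$* if $S(B_n,F)/S_n(F)\to1$.

Write $F\in\mathcal R_\gamma$ if $\mathbf P(X>x)$ is regularly varying with exponent $-\gamma$. Throughout, $1<\gamma<2$. Choose $a=a_n$ with $n\mathbf P(X>a)\to1$, so that $a=n^{1/\gamma+o(1)}$. By Karamata's theorem [14], for every $x>0$,
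$$n\mathbf P(X>ax)\to x^{-\gamma},\qquad \frac na\mathbf E[X;X>ax]\to\frac{\gamma x^{1-\gamma}}{\gamma-1},\qquad \frac n{a^2}\mathbf E(X\wedge ax)^2\to\frac{2x^{2-\gamma}}{2-\gamma}.\tag{1}$$
We say that $F$ has a *power tail* if $\mathbf P(X>x)=Cx^{-\gamma}(1+O((\log x)^{-\rho}))$ for some $C,\rho>0$ and $\gamma\in(1,2)$.

Below, $E,E',E_0,E_1,\ldots$ are independent standard exponential variables. The $\beta$-quantile of a variable $V$ is $\sup\{t:\mathbf P(V<t)\le\beta\}$. Gaffke's bound $G_\beta$ is the $\beta$-quantile, given the sample, of
$$V=\sum_{i=1}^nX_iE_i\Big/\sum_{i=0}^nE_i .$$
It is nondecreasing in each observation, and its error is at most $\beta$ ([5]; see also [7, Theorem 2.1]).

Given the sample, $V$ has mean $\sum X_i/(n+1)$ and variance at most $\sum X_i^2/n^2$. Chebyshev's inequality therefore gives
$$\big(\mathbf E(\mu-G_\beta)_+^2\big)^{1/2}\le3\big(\mathbf EX^2/(\beta n)\big)^{1/2}.\tag{2}$$
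For $F\in\mathcal R_\gamma$, applying (2) to $X\wedge a$ and using (1) gives, uniformly in $\beta$,
$$S(G_\beta,F)=O(\beta^{-1/2}a/n).\tag{3}$$

An LCB with error at most $\alpha+\delta$, where $\delta\le\alpha/2$, becomes rigorous if it is replaced by $G_{\alpha/2}$ with probability $2\delta/\alpha$. We call this *repairing* it.

The following result is standard in substance (compare [6, 7]).

**Theorem 1.** *If $0<\sigma^2=\mathbf{Var}X<\infty$, then $\sqrt n\,S_n(F)\to\sigma\int_0^\infty\Phi(z-t)\,dt$. The bound $G_\alpha$ is optimal at $F$, and $\mathbf P(G_\alpha>\mu)\to\alpha$.*

*Proof:* Almost surely $\max_{i\le n}X_i^2/n\to0$. Lindeberg's theorem, applied given the sample, shows that $\sqrt n(G_\alpha-\bar X)\to-z\sigma$. Thus $\sqrt n(\mu-G_\alpha)$ converges in distribution to $N(z\sigma,\sigma^2)$. By (2), the expectation of its positive part converges to the stated constant.

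For the lower bound, let $\psi$ be bounded, with $\mathbf E\psi(X)=0$, $\mathbf E\psi(X)^2=1$ and $\tau=\mathbf EX\psi(X)>0$. The distribution $(1-t\psi/\sqrt n)\,dF$ has expectation $\mu-t\tau/\sqrt n$. By local asymptotic normality and the Neyman–Pearson lemma [13], any rigorous $B_n$ satisfy
$$\limsup_n\mathbf P_F(B_n>\mu-t\tau/\sqrt n)\le\Phi(t-z),\qquad t>0.$$
Integrate the complementary probabilities over $t$, use Fatou's lemma, and let $\tau\uparrow\sigma$. $\square$

## 3. A tunable family of bounds

We begin with a finite-dimensional problem. For an integer $k\ge3$ put $x_j=j/k^2$. The cells $J_j=(x_j,x_{j+1}]$, $k\le j<k^3$, partition $(1/k,k]$.

Suppose that one count is observed for each cell, and that the counts are independent Poisson variables with unknown means $\lambda=(\lambda_j)$. Put $\theta(\lambda)=\sum x_j\lambda_j$. Call a randomized statistic $b\ge0$ *valid* if $\mathbf P_\lambda(b>\theta(\lambda))\le\alpha$ for all $\lambda$. Define
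$$\lambda_j^\gamma=x_j^{-\gamma}-x_{j+1}^{-\gamma},\qquad c_k(\gamma)=\inf_{b\text{ valid}}\mathbf E_{\lambda^\gamma}\big(\theta(\lambda^\gamma)-b\big)_+ .$$
Fix a valid $b_{k,\gamma}$, with values in $[0,\theta(\lambda^\gamma)]$, which comes within $1/k$ of the infimum. Note that
$$\theta(\lambda^\gamma)\le\min\{k^3,\ \gamma k^{\gamma-1}/(\gamma-1)\}.\tag{4}$$

Consider the counts from $n$ independent trials with cell probabilities $\lambda_j/n$. By the usual Poisson approximation, they are within $(\sum\lambda_j)^2/n$ of the Poisson counts in total variation. A statistic bounded by $k^3$ can exceed $\theta(\lambda)$ only if $\sum\lambda_j\le k^4$. For such a statistic, passing between the two models changes the error by at most $k^8/n$.

For a scale $s>0$ and an index $\gamma'\in(1,2)$, define
$$B(k,s,\gamma')=G_{1/\log k}\big(X_i\mathbf 1\{X_i\le s/k\},\ i\le n\big)+\frac sn\,b_{k,\gamma'},$$
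where $b_{k,\gamma'}$ is evaluated at the numbers of the $X_i/s$ in the cells. The first term bounds the contribution of the bulk and uses very little of the error probability. The second bounds the contribution of the tail.

**Lemma 1.** *The error of $B=B(k,s,\gamma')$ is at most $\alpha+1/\log k+k^8/n$. Let $\lambda_j=n\mathbf P(X/s\in J_j)$ and $\Delta=\|\lambda-\lambda^\gamma\|_1+\|\lambda^{\gamma'}-\lambda^\gamma\|_1$. If $\Delta\le1$, then*
$$\frac ns\,S(B,F)\le c_k(\gamma)+\frac1k+4k^3\Delta+\frac{8k^7}n+r,$$
*where*
$$r=3\Big(\frac{n\log k}{s^2}\,\mathbf E\big(X\wedge \tfrac sk\big)^2\Big)^{1/2}+\frac n{k^2}\,\mathbf P\big(X>\tfrac sk\big)+\frac ns\,\mathbf E[X;X>sk].$$

*Proof:* The quantity $\mu-\mathbf E[X;X\le s/k]-(s/n)\theta(\lambda)$ is nonnegative, so a union bound gives the error. This quantity is at most $s/n$ times the sum of the last two terms of $r$. By (2), the shortfall of the bulk term is accounted for by the first term of $r$.

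For the tail term, passing to Poisson counts costs at most $\theta(\lambda)(\sum\lambda_j)^2/n\le8k^7/n$. For any $b\ge0$ and any $\lambda,\lambda'$ with $\theta(\lambda')\le k^3$,
$$\big|\mathbf E_\lambda(\theta(\lambda)-b)_+-\mathbf E_{\lambda'}(\theta(\lambda')-b)_+\big|\le(k+k^3)\|\lambda-\lambda'\|_1 .$$
Apply this once to pass from $\lambda$ to $\lambda^{\gamma'}$, and once to compare $c_k(\gamma')$ with $c_k(\gamma)$. $\square$

## 4. Asymptotical analysis

**Theorem 2.** *The limit $c(\gamma,\alpha)=\lim_kc_k(\gamma)$ exists, is finite, and is at least $(1-\alpha)\gamma/(e(\gamma-1))$. For every $F\in\mathcal R_\gamma$,*
$$S_n(F)\sim c(\gamma,\alpha)\,a_n/n .$$

*Proof:* Fix a large $k$ and repair $B(k,a,\gamma)$. By (1), $\Delta\to0$, and
$$\limsup_n r=O\big((k^{\gamma-2}\log k)^{1/2}+k^{1-\gamma}\big).\tag{5}$$
By (3), the repair adds $O(1/\log k)$ to the normalized shortfall. Hence
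$$\limsup_n\frac naS_n(F)\le\liminf_kc_k(\gamma).$$

Conversely, let $B_n$ be rigorous and fix $k$. Let $F_\lambda$ give mass $\lambda_j/n$ to $aJ_j$ and the remaining mass to $[0,a/k]$, with the conditional distribution of $F$ on each of these sets. Put $\theta_0=(n/a)\mathbf E[X\mid X\le a/k]$. Since $x_{j+1}/x_j\le1+1/k$,
$$\frac na\,\mu(F_\lambda)\le\theta_0+(1+1/k)\,\theta(\lambda).$$

Given Poisson counts with total at most $n$, simulate a sample of size $n$, in random order, with those cell counts and these conditional distributions. Let $b$ be
$$\frac{(n/a)B_n-\theta_0}{1+1/k},$$
clipped to $[0,\theta(\lambda^\gamma)]$. If the total exceeds $n$, put $b=0$. The error of $b$ is at most $\alpha+k^8/n$. It becomes valid when replaced by zero with probability $k^8/(\alpha n)$.

Under $\lambda^\gamma$, the simulated sample is within $k^{-\gamma}+o(1)$ in total variation of a sample from $F$. Also $(n/a)\mu-\theta_0\to\gamma k^{\gamma-1}/(\gamma-1)\ge\theta(\lambda^\gamma)$. It follows that
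$$c_k(\gamma)\le\liminf_n\frac naS(B_n,F)+\theta(\lambda^\gamma)\,(k^{-1}+k^{-\gamma}).$$
By (4) the last term vanishes as $k\to\infty$. Taking $B_n$ to approach the infimum $S_n(F)$ shows that both limits exist and are equal. They are finite by (3).

Finally, let $\mu'=\mathbf E[X\mid X\le a]$. Validity under the conditional distribution gives $\mathbf P_F(B_n\le\mu')\ge(1-\alpha)\mathbf P(X\le a)^n$. The right side tends to $(1-\alpha)/e$, and $(n/a)(\mu-\mu')\to\gamma/(\gamma-1)$. $\square$

The optimum depends on $F$ only through $\gamma$ and $a_n$. Both can be extrapolated from a negligible part of the sample, as in extreme value estimation of a mean [11]. Here the extrapolation only selects a member of the family, so a wrong extrapolation does not affect validity.

Put $\ell=\lceil\log n\rceil$, $k=\lceil\log\ell\rceil$ and $\delta=1/\log k$. Set aside $\lfloor n/\ell\rfloor$ observations as a pilot sample. Let $q_1$ and $q_2$ be its $\ell$-th and $\ell^3$-th largest values. When $q_1>q_2>0$, put
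$$s=q_1^2/q_2,\qquad \hat\gamma=\frac{2\log\ell}{\log(q_1/q_2)},$$
with $\hat\gamma$ rounded to a multiple of $1/\ell$. Define $B_n^*$ from the remaining $n'$ observations as follows.

- If $q_1>\sqrt n$, $q_1>q_2>0$ and $1<\hat\gamma<2$, repair $\max\{B(k,s,\hat\gamma),G_\delta\}$. Its error before repair is at most $\alpha+2\delta+k^8/n'$.
- Otherwise, use $G_\alpha$.

For the finitely many $n$ for which these steps are undefined, use $G_\alpha$.

**Theorem 3.** *The bound $B_n^*$ is rigorous for every $n$. It is optimal at every $F$ with finite positive variance and at every $F$ with a power tail.*

*Proof:* The bound is rigorous given the pilot sample. For large $n$ it is also always at least $G_\delta$.

If the variance is finite, then $\mathbf P(q_1>\sqrt n)\le\mathbf EX^2/\ell$. By (2), this event contributes $O(\ell^{-1}\delta^{-1/2}n^{-1/2})=o(n^{-1/2})$ to the shortfall. Theorem 1 and $n'/n\to1$ give optimality.

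Now let $F$ have a power tail. We may take $\rho\le1/4$. Apply Chebyshev's inequality to the numbers of pilot observations above fixed thresholds. Outside an event of probability $O(\ell^{2\rho-1})=O(\ell^{-1/2})$, this gives
$$q_1=(Cn/\ell^2)^{1/\gamma}(1+O(\ell^{-\rho})),\qquad q_2=(Cn/\ell^4)^{1/\gamma}(1+O(\ell^{-\rho})).$$
By (3), the exceptional event contributes $O(\ell^{-1/2}\delta^{-1/2}a/n)=o(a/n)$.

Off that event, $s=(Cn)^{1/\gamma}(1+O(\ell^{-\rho}))\sim a$ and $\hat\gamma=\gamma+O(\ell^{-\rho})$, so the first case of the definition applies for large $n$. Uniformly for $x\in[1/k,k]$,
$$n'\,\mathbf P(X>sx)=x^{-\gamma}(1+O(\ell^{-\rho})).$$
Summing over the cells gives $\Delta=O(k^6\ell^{-\rho})$, so $k^3\Delta\to0$. Since $x^\gamma\mathbf P(X>x)$ and $n's^{-\gamma}$ are bounded, $r$ satisfies the estimate in (5) uniformly in $n$, and tends to zero. The repair costs $o(a/n)$. Lemma 1 and Theorem 2 now give $S(B_n^*,F)\le(c(\gamma,\alpha)+o(1))\,a/n$. $\square$

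**Theorem 4.** *No sequence of rigorous LCBs is optimal at every nondegenerate $F$ with finite expectation.*

*Proof:* Suppose that $B_n$ is optimal at every bounded nondegenerate $F$. We first show that, for each such $F$ and each $h>0$,
$$\limsup_n\mathbf P_F(B_n>\mu+h)\le\alpha':=\alpha e^{-z^2/2}<\alpha.\tag{6}$$

Let $(Z,Y)$ be a subsequential limit of $\sqrt n(\bar X-\mu,B_n-\mu)/\sigma$ in $\mathbb R\times[-\infty,\infty]$. Validity under the tilted distributions in the proof of Theorem 1, with $\psi(x)=(x-\mu)/\sigma$, gives
$$\mathbf E[e^{tZ-t^2/2};Y>t]\le\alpha\quad\text{for all real }t.$$
For $t>0$, the Neyman–Pearson lemma gives $\mathbf P(Y>-t)\le\Phi(t-z)$. Equality holds only if $\{Y>-t\}=\{Z>z-t\}$ almost surely. Optimality and Fatou's lemma force equality for almost every $t>0$. Thus $Z\ge z$ on $\{Y=\infty\}$. Taking $t=z$ in the last display gives $\mathbf P(Y=\infty)\le\alpha'$, and (6) follows.

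Start with $F_2$ uniform on $\{0,1\}$ and put $h_j=2^{-j^2}$. Given a bounded $F_j$ with expectation $\mu_j$, choose $n_j>n_{j-1}$ (with $n_1=1$) so that, for samples of size $n_j$ from $F_j$,
$$\mathbf P(B_{n_j}>\mu_j+h_j/j)\le\alpha'+1/j,\qquad S(G_{1/j},F_j)\le h_j/j .$$
Form $F_{j+1}$ by moving mass $p_j=2^{-j-1}h_j/n_j$ from $0$ to $h_j/p_j$.

The limit $F$ has expectation $\mu=\mu_j+(1+o(1))h_j$. Samples of size $n_j$ from $F$ and $F_j$ differ by $o(h_j)$ in total variation. Hence $S(B_{n_j},F)\ge(1-\alpha'-o(1))h_j$. On the other hand, the LCB which equals the constant $\mu$ with probability $\alpha-1/j$, and $G_{1/j}$ otherwise, is rigorous. Its shortfall is at most $(1-\alpha+o(1))h_j$. $\square$

## 5. Application to monotone bounds and to Gaffke's bound

By Theorem 1, under finite variance a monotone LCB can converge at the best rate and use all of its error probability. This is impossible for the tails considered here.

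**Theorem 5.** *Let $F\in\mathcal R_\gamma$. Let $B_n$ be rigorous and nondecreasing in each observation, for each value of any randomization. If $S(B_n,F)=O(a_n/n)$, then $\limsup_n\mathbf P_F(B_n>\mu)<\alpha$.*

*Proof:* Suppose that the probability tends to $\alpha$ along a subsequence, and fix $\epsilon>0$. Obtain $F_u$ from $F$ by multiplying the mass above $\epsilon a$ by $u$ and renormalizing the rest. By (1),
$$\frac na(\mu(F_u)-\mu)\to(u-1)w,\qquad w=\frac{\gamma\epsilon^{1-\gamma}}{\gamma-1}.$$

Let $J$ be the number of observations above $\epsilon a$. The function $\varphi_n(j)=\mathbf P(B_n>\mu\mid J=j)$ does not depend on $u$, and is nondecreasing by monotonicity. Pass to a further subsequence along which $\varphi_n\to\varphi$ pointwise. Then
$$\mathbf P_{F_u}(B_n>\mu)\to p(u):=\mathbf E\varphi(\Pi_u),$$
where $\Pi_u$ is Poisson with mean $u\epsilon^{-\gamma}$. In particular $p(1)=\alpha$.

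For large $t$ take $u=1+t^{1-\gamma}/w$, and move the mass of $F_u$ above $ta$ to zero. By (1), the resulting expectation is eventually below $\mu$. The distribution of the sample changes by at most $ut^{-\gamma}+o(1)$ in total variation. Therefore
$$p(1+t^{1-\gamma}/w)\le\alpha+ut^{-\gamma}.$$
Letting $t\to\infty$ gives $p'(1)\le0$. But $p'(1)=\epsilon^{-\gamma}\mathbf E[\varphi(\Pi_1+1)-\varphi(\Pi_1)]$, so $\varphi\equiv\alpha$.

In particular $p(1/2)=\alpha$. Validity under $F_{1/2}$ then forces the event $\{\mu(F_{1/2})<B_n\le\mu\}$ to have vanishing probability under $F_{1/2}$. The same holds under $F$, because the likelihood ratio is at most $2^J$ and $J$ is tight. Hence $\limsup(n/a)S(B_n,F)\ge(1-\alpha)w/2$. Letting $\epsilon\to0$ gives a contradiction. $\square$

Theorem 5 applies to $G_\alpha$. It does not by itself show that $G_\alpha$ can be improved, since the error probability might be fully used at nearby distributions. The next theorem shows that an improvement is possible.

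**Theorem 6.** *There is $\kappa=\kappa(\gamma,\alpha)>1$ such that, for every $F\in\mathcal R_\gamma$,*
$$\liminf_nS(G_\alpha,F)/S_n(F)\ge\kappa .$$
*In particular, $\limsup_n S(B_n^*,F)/S(G_\alpha,F)\le1/\kappa$ at every power tail of index $\gamma$.*

The conclusion extends to all the bounds $B_u=\sum(1-u_i)(X_{(i)}-X_{(i-1)})$ of [1] at level $1-\alpha$. Indeed, replacing $u$ by the uniform order statistics gives a variable distributed as $V$, so $B_u\le G_\alpha$ (compare [12]).

For the proof, let $N$ be a Poisson process on $(0,\infty)$. Its intensity $\nu$ is assumed to be finite, to have support bounded away from zero, and to satisfy $\theta(\nu)=\int x\,d\nu<\infty$. For a finite configuration $N$ put
$$Z_N=\sum_{x\in N}xE_x,\qquad K_N(t)=\mathbf P(Z_N\le t),$$
with a separate exponential variable for each point. Let $g_\beta(N)$ be the $\beta$-quantile of $Z_N$.

A *chain* is a sequence $\emptyset=N_0\subset\cdots\subset N_m$ of configurations, each obtained by adding one point to the last. Its *measure at $t$* is the probability measure giving mass $K_{N_j}(t)$ to $\{N_j,\ldots,N_m\}$ for every $j$.

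Chains, and the comparison with an exponential variable in Lemma 3, adapt the method of Vlassis and Thomas [5]. The additional step is the analysis of equality, which leads to Lemma 4. We use the following standard facts about log-concave distributions [15].

- The class, with point masses included, is closed under convolution and weak limits.
- Under weak convergence, moments converge, and densities converge in the interior of the limiting support.
- The cdf and the survival function are log-concave, and the density is at most the reciprocal of the standard deviation.

**Lemma 2.** *Let $\theta=\theta(\nu)>0$. For bounded measurable $h$, $\mathbf Eh(N)\le\sup_\pi\int h\,d\pi$, where $\pi$ ranges over the chain measures at $\theta$. In particular, $\mathbf P(g_\beta(N)>\theta)\le\beta$.*

*Proof:* Let $x_*>0$ be the least point of the support, and take $m$ so large that $\tau=\theta/m<x_*$. Draw $x_1,\ldots,x_m$ independently from $x\,\nu(dx)/\theta$, and retain $x_i$ with probability $\tau/x_i$. As $m\to\infty$, the retained configuration converges to $N$ in total variation.

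Condition on the $x_i$. For $A\subset\{1,\ldots,l\}$ put
$$Y_l(A)=\sum_{i\in A}x_iE_i-\tau\sum_{i=0}^lE_i .$$
Give a maximal chain $\emptyset=A_0\subset\cdots\subset A_l$ the measure whose tail masses are $H_j=\mathbf P(Y_l(A_j)\le0)$. We show by induction that the distribution of the retained subset of $\{1,\ldots,l\}$ is a mixture of these measures. This is trivial for $l=0$.

Fix a chain. Write $Y_j=Y_l(A_j)$, $x=x_{l+1}$, $p=\tau/x$, and
$$H_j^-=\mathbf P(Y_j-\tau E\le0),\qquad H_j^+=\mathbf P(Y_j+(x-\tau)E\le0).$$
For $j\ge1$, let $u_j$ and $v_j$ be the densities at zero of $Y_j-\tau E$ and $Y_j-\tau E+(x-\tau)E'$. Let $y_j$ be the point added at step $j$.

Characteristic functions show that $\mathbf P(Y+cE\le0)-\mathbf P(Y+c'E\le0)$ is $c'-c$ times the density of $Y+cE+c'E'$ at zero. Hence
$$H_j^--H_j=\tau u_j,\quad H_j^--H_j^+=xv_j,\quad H_{j-1}-H_j=y_ju_j,\quad H_{j-1}^+-H_j^+=y_jv_j .$$

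Put $\eta_{j-1}=pu_j/v_j$ for $1\le j\le l$, and $\eta_l=1$. The first two identities show that $\eta_j\in[0,1]$. Passing from $Y_j-\tau E$ to $Y_{j+1}-\tau E$ replaces a negative exponential summand by a positive one, and the remaining sum has a log-concave density. These variables therefore increase in the likelihood ratio order [16, Section 1.C]. If $f_j$ is the density of $Y_j-\tau E$, it follows that
$$v_j/u_j=\mathbf Ef_j(-(x-\tau)E')/f_j(0)$$
is nonincreasing in $j$. So $\eta_j$ is nondecreasing.

Choose $J$ with $\mathbf P(J\le j)=\eta_j$ and form the chain
$$A_0,\ldots,A_J,\ A_J\cup\{l+1\},\ldots,A_l\cup\{l+1\}.$$
For $j<l$, the expected mass of $A_j\cup\{l+1\}$ is $\eta_j(H_j^+-H_{j+1}^+)=p(H_j-H_{j+1})$. For $j=l$ it is $H_l^+=\prod_{i\le l+1}(\tau/x_i)=pH_l$. For $j\ge1$, the expected mass of the sets containing $A_j$ is $\eta_{j-1}H_j^++(1-\eta_{j-1})H_j^-=H_j$. The mixture is thus the product of the old chain measure and an independent retention of $x_{l+1}$. This completes the induction.

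For nonempty $A$, the sum $\sum_{A}x_iE_i$ has density at most $1/x_*$. Also $\tau\sum_{i=0}^mE_i\to\theta$ in probability. So $\mathbf P(Y_m(A)\le0)-K_{\{x_i:i\in A\}}(\theta)\to0$, uniformly in $A$ and the $x_i$. The mass from the $j$-th member of a chain onward is at most $\mathbf P(x_*(E_1+\cdots+E_j)\le\theta)+o(1)$, which is small for large $j$. The two kinds of chain measure are therefore uniformly close in total variation, and the inequality follows.

For the last statement take $h=\mathbf 1\{K_N(\theta)\le\beta\}$. $\square$

**Lemma 3.** *Let $Z,W,E$ be independent. Suppose that $Z$ has a log-concave density, and that $W\ge0$ is constant or has a log-concave density. For $y>0$ put*
$$Q=\mathbf P(Z\le\theta),\qquad P=\mathbf P(Z+W\le\theta),\qquad P'=\mathbf P(Z+yE\le\theta).$$
*Assume that $P>0$ and $Q<1$. Let $\omega$ be the density of $Z+W$ at $\theta$, divided by $P$. Then*
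$$Q\le\max(P,P')\,(1+y\omega).$$
*If equality holds, $P'\le P$, and the left tail of $Z$ decays faster than every exponential, then $\mathbf P(W>t)=e^{-t/y}$ for all small $t>0$.*

*Proof:* We have $\omega>0$, so the inequality is strict if $W\equiv0$. Otherwise there is a unique $v>0$ with $\mathbf P(Z+vE\le\theta)=P$.

Let $f$ be the density of $\theta-Z$. Zero is interior to its support, whose right endpoint we call $t_0\in(0,\infty]$. Put $D(t)=\mathbf P(W>t)-e^{-t/v}$. Then
$$\int_0^{t_0}D(t)f(t)\,dt=0,\qquad \mathbf Ef(W)=P\omega,\qquad \mathbf Ef(vE)=(Q-P)/v .$$

Since $\log\mathbf P(W>t)$ is concave, there are two cases. In the first, $D=0$ on $(0,t_0)$, and $\mathbf Ef(W)=\mathbf Ef(vE)$. In the second, $D$ is positive before some $t_1\in(0,t_0)$ and negative after it. Let $c$ be a supergradient of $\log f$ at $t_1$. Integration by parts gives
$$\mathbf Ef(W)-\mathbf Ef(vE)=\int_0^{t_0}Df\,\big((\log f)'-c\big)\,dt-D(t_0)f(t_0-),$$
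where the last term is absent if $t_0=\infty$. Both contributions are nonnegative. They both vanish only if $t_0=\infty$ and $f$ is exponential on $(0,\infty)$.

In either case $Q\le P(1+v\omega)$. If $P'\le P$, then $v\le y$, which gives the inequality. Equality requires $v=y$ and, under the tail assumption, the first case.

Suppose that $v>y$, and put $T(t)=\mathbf P(Z\le\theta-t)/Q-e^{-\omega t}$. We have shown that $\int_0^\infty T(t)e^{-t/v}dt\ge0$. By log-concavity, $T$ changes sign at most once, from positive to negative. Multiplying the integrand by the decreasing function $e^{-t(1/y-1/v)}$ therefore keeps the integral nonnegative. This says that $P'/Q\ge1/(1+y\omega)$. $\square$

Put $I_1=(\epsilon,2\epsilon]$ and $I_2=(3\epsilon,4\epsilon]$. Let $\mathcal K(\epsilon,L,M)$ be the class of intensities with
$$\nu(I_1)\ge L,\qquad\nu(I_2)\ge L,\qquad\int\min(x,x^2)\,d\nu\le M.$$

**Lemma 4.** *There is $L=L(\alpha)$ with the following property. For all $\epsilon,M>0$ there is $\eta>0$ such that $\mathbf P(g_{\alpha+\eta}(N)>\theta(\nu))\le\alpha-\eta$ for every $\nu\in\mathcal K(\epsilon,L,M)$.*

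*Proof:* Let $\chi$ be the average of the normalized restrictions of $\nu$ to $I_1$ and $I_2$, and let $\bar y$ be its mean. For small $\xi>0$ put
$$\nu'=\nu-\xi\chi,\qquad\theta=\theta(\nu),\qquad\theta'=\theta(\nu')=\theta-\xi\bar y,\qquad\beta=\alpha+\xi^2\le3/5 .$$
Let $\varphi(N)=\mathbf 1\{K_N(\theta)\le\beta\}$. Splitting off the Poisson process of intensity $\xi\chi$ gives
$$\mathbf E_\nu\varphi\le\mathbf E_{\nu'}h+\xi^2,\qquad h(N)=(1-\xi)\varphi(N)+\xi\int\varphi(N+y)\,\chi(dy),\tag{7}$$
where $N+y$ is $N$ with the point $y$ added.

*A bound for every chain.* Take a chain, with measure $\pi$ at $\theta'$. If $\int\varphi\,d\pi<\alpha/2$, then $\int h\,d\pi\le\alpha/2+\xi$, and both (9) and (11) below hold for small $\xi$. We therefore assume that $\int\varphi\,d\pi\ge\alpha/2$.

Let $N_i$ be the first member with $\varphi(N_i)=1$. Let $N_{i(y)}$ be the first member with $\varphi(N_{i(y)}+y)=1$. Then $i(y)\le i$, and $i(y)$ is nonincreasing in $y$. Put
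$$P=K_{N_i}(\theta)\in[\alpha/2,\beta],\qquad\omega=K_{N_i}'(\theta)/P,\qquad Q(y)=K_{N_{i(y)}}(\theta).$$
Lemma 3 gives $Q(y)\le\beta(1+y\omega)$. If $N_{i(y)}$ is empty, apply the lemma with $Z$ a small multiple of an exponential variable and pass to the limit. Log-concavity of $K_{N_i}$ gives
$$\int h\,d\pi\le(1-\xi)Pe^{-\xi\bar y\omega}+\xi\int Q\,d\chi .\tag{8}$$
With $u=\min(\bar y\omega,1/\alpha)$, and using also $Q\le1$, the right side is at most $\beta[(1-\xi)e^{-\xi u}+\xi(1+u)]$. Hence, with $C_0$ depending only on $\alpha$,
$$\int h\,d\pi\le\alpha+C_0\xi^2.\tag{9}$$

*A better bound for typical chains.* Let
$$\mathcal G=\Big\{N:\ (32\epsilon/\alpha)^2\le\sum_{x\in N}x^2\le M'\Big\}.$$
We can choose $L=L(\alpha)$ and $M'=M'(\alpha,M)$ so that $\mathbf P_{\nu'}(\mathcal G)\ge1-\alpha/8$. For the lower limit, use $\nu'(I_1)\ge L-1$. For the upper limit, use $\nu(t,\infty)\le M/t$ and $\int_{x\le t}x^2d\nu\le tM$ for $t\ge1$.

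Call the chain *typical* if $\pi(\mathcal G)>1-\alpha/4$. The members from $N_i$ onward have mass at least $\alpha/2$, and the earlier members have mass at least $2/5$. Since $\sum x^2$ increases along the chain, a typical chain has $N_i\in\mathcal G$. The density bound then gives $y\omega\le1/4$ for $y\le4\epsilon$, so $Q(y)\le3/4$. The members before $N_{i(y)}$ thus have mass at least $1/4$, and $N_{i(y)}\in\mathcal G$ as well.

We claim that there is $\zeta>0$, depending only on $\alpha,\epsilon,M$, with the following property. Whenever the chain is typical, $\beta\le\alpha+\zeta$ and $P\ge\alpha-\zeta$,
$$\sum_{j=1}^2\big[\beta(1+y_j\omega)-Q(y_j)\big]\ge\zeta\qquad\text{for all }y_1\in I_1,\ y_2\in I_2.\tag{10}$$

If not, there is a sequence along which $P,\beta\to\alpha$ and both terms, which are nonnegative, tend to zero. Write $Z_j=Z_{N_{i(y_j)}}-\theta$, and decompose
$$Z_1=Z_2+W',\qquad Z_{N_i}-\theta=Z_1+W_1,\qquad W_2=W'+W_1,$$
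with $Z_2,W',W_1$ independent and $W',W_1\ge0$.

The variables $Z_1$, $Z_2$ and $Z_1+W_1$ have variances bounded above and away from zero. Their cdfs at zero lie in $[\alpha/2,3/4]$, so their means are bounded. Along a subsequence, all these variables converge to log-concave limits, and $y_1,y_2$ converge to distinct positive limits. We keep the same notation for the limits.

The limits $Z_j$ have densities. They inherit the bound $\mathbf P(Z_j\le\mathbf EZ_j-t)\le e^{-t^2/(2M')}$, which follows from $\mathbf Ee^{-u(E-1)}\le e^{u^2/2}$ for $u\ge0$. In the limit, equality holds in Lemma 3 for both triples $(Z_j,W_j,y_j)$, at threshold zero, with $P'\le P=\alpha$. Hence $\mathbf P(W_j\le t)/t\to1/y_j$ as $t\downarrow0$.

But $W_2=W'+W_1$ implies that $\mathbf P(W_2\le t)/t\to\mathbf P(W'=0)/y_1$. Since $W'$ is log-concave, this limit is $0$ or $1/y_1$. Neither equals $1/y_2$, and (10) is proved.

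Integrate (10) over $y_1$ and $y_2$ and insert the result in (8). For typical chains and small $\xi$ this gives
$$\int h\,d\pi\le\alpha+C_0\xi^2-\xi\zeta/2 .\tag{11}$$
If $P<\alpha-\zeta$, then (11) follows directly from (8).

*Conclusion.* By (9) and (11), the function $h+(\xi\zeta/2)(\mathbf 1_{\mathcal G}-1+\alpha/4)$ has integral at most $\alpha+C_0\xi^2$ under every chain measure at $\theta'$. Lemma 2 and (7) give
$$\mathbf E_\nu\varphi\le\alpha+(C_0+1)\xi^2-\xi\zeta\alpha/16 .$$
Fix $\xi$ so small that this is at most $\alpha-\xi^2$, and take $\eta=\xi^2$. $\square$

*Proof of Theorem 6:* Write $c=c(\gamma,\alpha)$ and $d=\sqrt n\log n=o(a)$. Let $m$ be an independent Poisson variable with mean $n+d$. Let $N$ consist of the points $X_i/a$ with $i\le m$ and $X_i\ge1/n$. Under any distribution $H$ with finite expectation, $N$ is a Poisson process of the kind above, and its intensity satisfies $\theta(\nu_H)\le(n+d)\mu(H)/a$. Under $F$,
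$$\theta_F:=\theta(\nu_F)=n\mu/a+o(1).$$
The probability that $m\notin[n,n+2d]$ decays faster than any power of $n$.

Put $\alpha_n=\alpha+\mathbf P(E_0+\cdots+E_n<n-d)$ and $g=g_{\alpha_n}(N)$. Then $\alpha_n\to\alpha$. When $m\ge n$ we have $aZ_N\ge(E_0+\cdots+E_n)(V-1/n)$, and so $ag\ge(n-d)(G_\alpha-1/n)$. Therefore
$$\mathbf E_F(\theta_F-g)_+\le\frac naS(G_\alpha,F)+o(1).\tag{12}$$

We mix $g$ with a statistic designed for $F$. Take $L$ from Lemma 4. Let $A$ be the event that $N$ has at least $4L/\alpha$ points in each of $I_1$ and $I_2$, and that
$$\sum_{x\in N}(x\wedge1)^2\le M_0,\qquad\sum_{x\in N}(x\wedge1)\ge\theta_F-M_0 .$$
Let $b'=\theta_F$ on $A$, and $b'=g_{\alpha/4}(N)$ otherwise.

By (1), $\int(x\wedge1)^2d\nu_F\to2/(2-\gamma)$ and $\int(x-1)_+d\nu_F\to1/(\gamma-1)$. Chebyshev's inequality gives
$$g_{\alpha/4}(N)\ge\sum_{x\in N}(x\wedge1)-\Big(\frac4\alpha\sum_{x\in N}(x\wedge1)^2\Big)^{1/2}.$$
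So $(\theta_F-g_{\alpha/4})_+$ has bounded second moment under $F$. Moreover, $\limsup\mathbf P_F(A^c)$ is as small as we wish if $\epsilon$ is small and $M_0$ is large. By the Cauchy–Schwarz inequality we can fix $\epsilon$ and $M_0$, depending only on $\gamma$ and $\alpha$, so that
$$\limsup_n\mathbf E_F(\theta_F-b')_+\le c/2.\tag{13}$$

Suppose that $\theta(\nu)<\theta_F$ and $\mathbf P_\nu(A)>\alpha/4$. Markov's inequality gives $\nu(I_1),\nu(I_2)\ge L$. Put $v=\int(x\wedge1)^2d\nu$. Both sums in the definition of $A$ have variance at most $v$, so Chebyshev's inequality gives
$$v\le M_0+\sqrt{4v/\alpha},\qquad\int(x-1)_+d\nu\le\theta_F-\int(x\wedge1)\,d\nu\le M_0+\sqrt{4v/\alpha}.$$
Hence $\nu\in\mathcal K=\mathcal K(\epsilon,L,M)$, for some $M$ depending only on $M_0$ and $\alpha$. Consequently $\mathbf P_\nu(b'>\theta(\nu))\le\alpha/2$ for every $\nu\notin\mathcal K$.

Take $\eta$ from Lemma 4. Let $b=b'$ with probability $\eta/2$, and $b=g$ otherwise. For large $n$, the probability that $b>\theta(\nu)$ is at most $\alpha-\eta/2$ on $\mathcal K$. Off $\mathcal K$ it is at most $(1-\eta/2)\alpha_n+\eta\alpha/4\le\alpha$.

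Thus $ab/(n+d)$, replaced by zero when $m>n+2d$, is a rigorous LCB based on $\lceil n+2d\rceil\sim n$ observations. Theorem 2, (12) and (13) give
$$c\le\Big(1-\frac\eta2\Big)\liminf_n\frac naS(G_\alpha,F)+\frac{\eta c}4 .$$
The theorem follows with $\kappa=1+\eta/4$. $\square$

## 6. Further research

We have no closed form for $c(\gamma,\alpha)$, and the compactness argument in Lemma 4 gives no numerical value for $\kappa$. Computing $c_k(\gamma)$ for moderate $k$ would indicate how much can be gained at realistic sample sizes.

Several structural questions remain. Can the rate assumption in Theorem 3 be dropped, so that one LCB is optimal throughout $\mathcal R_\gamma$? Can a monotone LCB attain $c(\gamma,\alpha)$, although by Theorem 5 it must be conservative? The boundary indices $\gamma=1$ and $\gamma=2$ also call for a separate analysis.
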